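\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{problem}{Problem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\prox}{\operatorname{Prox}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\setR}{\mathbb{R}}
\newcommand{\setN}{\mathbb{N}}
\newcommand{\setS}{\mathcal{S}}
\newcommand{\spX}{\mathcal{X}}
\newcommand{\spZ}{\mathcal{Z}}
\newcommand{\opL}{\mathfrak{L}}
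\newcommand{\opC}{\mathfrak{C}}
\newcommand{\opP}{\mathfrak{P}}
\newcommand{\Ir}{\mathfrak{I}_r}
\newcommand{\Ic}{\mathfrak{I}_c}
\newcommand{\ii}{{\langle i\rangle}}
\newcommand{\jj}{{\langle j\rangle}}
\newcommand{\zero}{\mathrm{O}}
\newcommand{\TEA}{T_{\mathrm{EA}}}

\begin{document}
\title{A short convergence proof for LiGME under early and asymptotic constraints with application to fused lasso models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The EA-type constrained algorithm of Yata and Yamada minimizes a nonconvexly regularized, but overall convex, least squares cost under two kinds of convex constraints.
We give a short, self-contained proof that it converges to a global minimizer.
The proof consists of three computations with squares.
The first shows that the least squares term minus the generalized Moreau envelope is convex and differentiable, which identifies the fixed points of the algorithm.
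The other two show that a positive definite quadratic form of the error decreases along the iteration.
No conjugate function, maximal monotonicity or theory of averaged operators is needed.
The same proof allows larger step sizes and covers the extended real-valued regularizers in the nonconvex fused lasso model.
\end{abstract}

\section{Introduction}
Our subject is the estimation model
\begin{equation}
\label{eq:model}
\operatorname*{minimize}_{\substack{x\in C_0\\ (j\in\Ic)\ \opC_jx\in C_j}}\
J(x):=\frac12\norm{y-Ax}^2+\mu\sum_{i\in\Ir}\mu_i\Psi^\ii_{B^\ii}(\opL_ix),
\end{equation}
in which $A$, $\opL_i$, $\opC_j$ are linear, $C_0$, $C_j$ are closed convex sets, and $\Psi^\ii_{B^\ii}$ is a convex function $\Psi^\ii$ minus its generalized Moreau envelope (see Section~\ref{sec:model}).
The cost $J$ is that of the Linearly involved Generalized Moreau Enhanced (LiGME) model of Abe, Yamagishi and Yamada \cite{LiGME}, which builds on the generalized minimax concave penalty of Selesnick \cite{GMC}.
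Its regularizers are nonconvex in general, but a matrix inequality on the operators $B^\ii$ makes $J$ convex.

The algorithm of \cite{LiGME} has been extended to constraints in two ways.
In \cite{YYY21,cLiGME}, the conditions $\opC_jx\in C_j$ are met in the limit (\textit{asymptotic constraints}).
In \cite{Kitahara}, a projection keeps all iterates in $C_0$ (an \textit{early constraint}).
Yata and Yamada \cite{YY} combined the two in their EA-type constrained algorithm.
Their main result \cite[Theorem 3.1]{YY}, given with a proof sketch, says that the iterates stay in $C_0$ and converge to a solution of \eqref{eq:model}.

That sketch follows the two-stage route of \cite{LiGME}, as do the later analyses of this family of algorithms that we know of \cite{Kuroda,Shoji,YKYa,YKYb}.
The first stage describes the minimizers through fixed points.
It rewrites $J$ with the conjugate of $\Psi+\frac12\norm{B\cdot}^2$ and applies subdifferential calculus to that conjugate.
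This needs a qualification lemma of its own, obtained from even symmetry of $\Psi$ in \cite[Lemma 1]{LiGME} and without symmetry in \cite[Lemma 2]{Shoji}.
The second stage shows that the iteration is averaged nonexpansive in a new metric.
It factors the iteration into a forward step and the resolvent of a maximally monotone operator, shows that both factors are averaged, and then invokes the composition theorem for averaged operators and the Krasnosel'ski\u{\i}--Mann theorem.

In Section~\ref{sec:proof}, we replace both stages by direct computations.
For the first, we keep the envelope together with the least squares term.
One expansion of a square shows that their difference is convex and differentiable, and gives its gradient.
The conjugate, its qualification lemma and the separate proof that $J$ is convex then all disappear.
For the second, we do not factor the iteration or invert the metric.
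We add three subgradient inequalities and complete squares, and the step size conditions of \cite{YY} make the two remainders nonnegative.
No result on LiGME models and no convergence theorem is quoted.

The ingredients have precedents.
The metric $\opP$ and the inclusion form of the updates come from \cite{LiGME,YYY21}, in the line of \cite{HeYuan,Condat,Vu}.
A condition of the type $\opP-\frac12R\succ\zero$ in Step~4 appears in the work of Lorenz and Pock \cite{LP} on forward-backward methods.
Step~1 adapts a classical argument for the differentiability of the Moreau envelope (see \cite[Chapter 12]{BC}, and \cite{GMC} for the generalized envelope of $\norm{\cdot}_1$).
Step~5 is the usual Fej\'er argument.
What we contribute is the reduction of the whole theorem to these few computations.
Section~\ref{sec:application} applies the result to the fused lasso model of \cite{YY}.

\section{Preliminaries}
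\subsection{Notation}
All spaces are finite dimensional real Hilbert spaces.
We write $M^*$ and $\norm{M}_{\mathrm{op}}$ for the adjoint and the norm of a linear operator $M$.
For self-adjoint $M$, the symbols $M\succ\zero$ and $M\succeq\zero$ mean positive definite and positive semidefinite, and $\norm{x}_M^2$ abbreviates $\ip{Mx}{x}$.
The class of proper lower semicontinuous convex functions on $\spX$ is $\Gamma_0(\spX)$.
For $\psi\in\Gamma_0(\spX)$, let
\[
\partial\psi(x):=\{p\mid(\forall d)\ \psi(x+d)\ge\psi(x)+\ip{p}{d}\},\qquad
\prox_\psi(s):=\operatorname*{argmin}_{q}\big[\psi(q)+\tfrac12\norm{q-s}^2\big].
\]
We call $\psi$ coercive if $\psi(x)\to\infty$ as $\norm{x}\to\infty$; it then has a minimizer.
A nonempty closed convex set $C$ has relative interior $\ri C$, indicator function $\iota_C$ (zero on $C$ and $+\infty$ elsewhere) and projection $P_C=\prox_{\iota_C}$.

The proof uses three elementary facts about $\psi\in\Gamma_0(\spX)$.
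\begin{enumerate}[(F1)]
\item $q=\prox_\psi(s)$ if and only if $s-q\in\partial\psi(q)$ \cite[Proposition 16.44]{BC}.
\item If $p\in\partial\psi(x)$ and $p'\in\partial\psi(x')$, then $\ip{p-p'}{x-x'}\ge0$ (add the two defining inequalities). Together with (F1), this shows that $\prox_\psi$ is $1$-Lipschitz.
\item If $f:\spX\to\setR$ is convex and differentiable, then $x$ minimizes $f+\psi$ if and only if $-\nabla f(x)\in\partial\psi(x)$ \cite[Corollary 27.3]{BC}.
\end{enumerate}

\subsection{The model and its standing assumptions}
\label{sec:model}
\begin{problem}[EA-type constrained LiGME model \cite{YY}]
\label{prob:main}
Let $\Ir$ and $\Ic$ be finite sets. The following data are given.
\begin{enumerate}[(a)]
\item A linear operator $A:\spX\to\mathcal{Y}$, a vector $y\in\mathcal{Y}$ and $\mu>0$.
\item For $i\in\Ir$: a weight $\mu_i>0$, linear operators $\opL_i:\spX\to\spZ_i$ and $B^\ii:\spZ_i\to\widetilde{\spZ}_i$, and a coercive\footnote{In \cite{YY}, $\Psi^\ii$ is also finite and even, and the proximity operators and projections are computable. We need none of these properties.} $\Psi^\ii\in\Gamma_0(\spZ_i)$. They define
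\[
\Psi^\ii_{B^\ii}(s):=\Psi^\ii(s)-\min_{v\in\spZ_i}\big[\Psi^\ii(v)+\tfrac12\norm{B^\ii(s-v)}^2\big].
\]
\item A closed convex set $C_0\subset\spX$ and, for $j\in\Ic$, a linear operator $\opC_j:\spX\to\mathfrak{Z}_j$ and a closed convex set $C_j\subset\mathfrak{Z}_j$.
\end{enumerate}
Suppose that $J$ is finite at some feasible point of \eqref{eq:model}. Find a point of the set $\setS$ of global minimizers of \eqref{eq:model}.
\end{problem}

The \textit{overall convexity condition} is
\begin{equation}
\label{eq:oc}
Q:=A^*A-\mu\sum_{i\in\Ir}\mu_i\opL_i^*{B^\ii}^*B^\ii\opL_i\succeq\zero.
\end{equation}
We collect the nonsmooth terms in
$G:=\iota_{C_0}+\sum_i\mu_i\Psi^\ii\circ\opL_i+\sum_j\iota_{C_j}\circ\opC_j\in\Gamma_0(\spX)$.
Adding subgradient inequalities gives, for every $x$,
\begin{equation}
\label{eq:sum}
\partial\iota_{C_0}(x)+\sum_{i\in\Ir}\mu_i\opL_i^*\partial\Psi^\ii(\opL_ix)+\sum_{j\in\Ic}\opC_j^*\partial\iota_{C_j}(\opC_jx)\ \subset\ \partial G(x).
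\end{equation}

\begin{assumption}[Solvability and qualification]
\label{as:main}
There is a point of $\setS$ at which \eqref{eq:sum} is an equality.
\end{assumption}

\begin{remark}[Relation to earlier assumptions]
\label{rem:assumption}
\quad
\begin{enumerate}[(a)]
\item The sum and chain rules \cite[Theorems 6.7, 23.8 and 23.9]{Rock} give equality in \eqref{eq:sum} everywhere if some $\hat x$ satisfies
\[
\hat x\in\ri C_0,\qquad(\forall j)\ \opC_j\hat x\in\ri C_j,\qquad(\forall i)\ \opL_i\hat x\in\ri\dom\Psi^\ii.
\]
Here ``$\ri$'' may be dropped for each polyhedral set or function. For finite $\Psi^\ii$, the displayed condition is the qualification $0\in\ri(\mathbf{C}-\ran\opC)$ of \cite[Problem 2]{YYY21}, with $\mathbf{C}:=C_0\times\prod_jC_j$ and $\opC x:=(x,(\opC_jx)_j)$. In \cite[Assumption 1]{YKYa}, solvability and the sum and chain rule at all points are assumed directly.
\item For its standing assumptions, \cite{YY} refers to \cite[Assumption 3.1]{cLiGME}, which concerns the model without $C_0$. The qualification must be read with $C_0$ counted among the constraints, since the theorem is otherwise false (Example~\ref{ex:cq}). We have not consulted the wording in \cite{cLiGME}, and our result does not depend on it. Indeed, the argument in \cite{YY} finds the minimizer through a fixed point of the iteration, and Theorem~\ref{thm:main} applies whenever a fixed point exists.
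\end{enumerate}
\end{remark}

\section{Convergence of the EA-type constrained algorithm}
\label{sec:proof}
We recall the algorithm and then state and prove the theorem.

\begin{algo}[{\cite[Algorithm 1]{YY}}]
\label{alg:EA}
Take $\sigma,\tau>0$ and $\kappa>1$ such that
\begin{equation}
\label{eq:steps}
\sigma\Id-\frac\kappa2A^*A-\mu\Big(\sum_i\opL_i^*\opL_i+\sum_j\opC_j^*\opC_j\Big)\succ\zero,\qquad
\tau\ge\mu\Big(\frac\kappa2+\frac2\kappa\Big)\max_i\mu_i\norm{B^\ii}_{\mathrm{op}}^2.
\end{equation}
On $\spX\times\prod_i\spZ_i\times\prod_i\spZ_i\times\prod_j\mathfrak{Z}_j$, let $\TEA$ send $h=(x,(v^\ii)_i,(w^\ii)_i,(z^\jj)_j)$ to the point $h_+$ with components
\begin{align*}
x_+&=P_{C_0}\Big[x-\frac1\sigma(Qx-A^*y)-\frac\mu\sigma\sum_i\opL_i^*\big(\mu_i{B^\ii}^*B^\ii v^\ii+w^\ii\big)-\frac\mu\sigma\sum_j\opC_j^*z^\jj\Big],\\
v^\ii_+&=\prox_{\frac{\mu\mu_i}{\tau}\Psi^\ii}\Big[v^\ii+\frac{\mu\mu_i}{\tau}{B^\ii}^*B^\ii\big(\opL_i(2x_+-x)-v^\ii\big)\Big],\\
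w^\ii_+&=(\Id-\prox_{\mu_i\Psi^\ii})\big(w^\ii+\opL_i(2x_+-x)\big),\\
z^\jj_+&=(\Id-P_{C_j})\big(z^\jj+\opC_j(2x_+-x)\big).
\end{align*}
Starting from any $h_0$ whose first component lies in $C_0$, set $h_{k+1}:=\TEA(h_k)$ for $k\in\setN$.
\end{algo}

\begin{theorem}[{cf.\ \cite[Theorem 3.1]{YY}}]
\label{thm:main}
In Problem~\ref{prob:main}, assume \eqref{eq:oc}, and let $x_k$ be the first component of $h_k$ in Algorithm~\ref{alg:EA}.
\begin{enumerate}[(i)]
\item $x_k\in C_0$ for all $k\in\setN$.
\item If Assumption~\ref{as:main} holds, or more generally if $\TEA$ has a fixed point, then $(h_k)_{k\in\setN}$ converges and $\lim_{k\to\infty}x_k\in\setS$.
\end{enumerate}
\end{theorem}

\noindent\textbf{(Proof)}
Claim (i) holds because $x_0\in C_0$ and each later $x_k$ is a value of $P_{C_0}$.

For (ii), we first shorten the notation.
Replacing $(A,y,\sigma,\tau,\mu)$ by $(A/\sqrt\mu,\,y/\sqrt\mu,\,\sigma/\mu,\,\tau/\mu,\,1)$ divides $J$ and $Q$ by $\mu$ and changes neither $\TEA$ nor the hypotheses. So let $\mu=1$.
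Write $h=(x,v,u)$ with $v:=(v^\ii)_i$ and $u:=(w,z):=((w^\ii)_i,(z^\jj)_j)$, and put
\begin{gather*}
\opL x:=(\opL_ix)_i,\qquad Bv:=(\sqrt{\mu_i}B^\ii v^\ii)_i,\qquad Kx:=(\opL x,(\opC_jx)_j),\\
\Psi(v):=\sum_i\mu_i\Psi^\ii(v^\ii),\qquad g(w,z):=\Psi(w)+\sum_j\iota_{C_j}(z^\jj),\\
\varphi(x,v):=\Psi(v)+\tfrac12\norm{B(\opL x-v)}^2,\qquad f(x):=\tfrac12\norm{y-Ax}^2-\min_v\varphi(x,v).
\end{gather*}
Then $Q=A^*A-\opL^*B^*B\opL$, $\norm{B}_{\mathrm{op}}^2=\max_i\mu_i\norm{B^\ii}_{\mathrm{op}}^2$, $G=\iota_{C_0}+g\circ K$ and $\setS=\operatorname{argmin}(f+G)$.
By (F1), the equation $h_+=\TEA(h)$ is equivalent to
\begin{equation}
\label{eq:incl}
\begin{aligned}
\sigma(x-x_+)-(Qx-A^*y+\opL^*B^*Bv)-K^*u&\in\partial\iota_{C_0}(x_+),\\
\tau(v-v_+)+B^*B\big(\opL(2x_+-x)-v\big)&\in\partial\Psi(v_+),\\
u_+&\in\partial g\big(u-u_++K(2x_+-x)\big).
\end{aligned}
\end{equation}

\medskip
\noindent\textbf{Step 1 ($f$ is convex and differentiable).}
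Fix $x$. The coercive function $\varphi(x,\cdot)$ has minimizers, and by (F3) they are the points $v$ with
\begin{equation}
\label{eq:inner}
p:=B^*B(\opL x-v)\in\partial\Psi(v).
\end{equation}
Take any such $v$. Expanding the square gives, for all $d$ and $r$,
\[
\varphi(x+d,v+r)-\varphi(x,v)-\ip{p}{\opL d}
=\big[\Psi(v+r)-\Psi(v)-\ip{p}{r}\big]+\tfrac12\norm{B(\opL d-r)}^2.
\]
Let $m(d)$ be the minimum of the right side over $r$.
By \eqref{eq:inner}, $m(d)\ge0$.
The choice $r=0$ and \eqref{eq:oc} give $m(d)\le\frac12\norm{B\opL d}^2\le\frac12\norm{Ad}^2$. Hence
\[
f(x+d)-f(x)-\ip{A^*(Ax-y)-\opL^*p}{d}=\tfrac12\norm{Ad}^2-m(d)\in\big[0,\tfrac12\norm{Ad}^2\big].
\]
Thus $f$ is differentiable, and it is convex because it lies above all its tangent planes. Moreover,
\begin{equation}
\label{eq:grad}
\nabla f(x)=Qx-A^*y+\opL^*B^*Bv\qquad\text{for every $v$ satisfying \eqref{eq:inner}.}
\end{equation}

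\medskip
\noindent\textbf{Step 2 (Fixed points).}
Put $h_+=h$ in \eqref{eq:incl}.
The second line becomes \eqref{eq:inner}, which has a solution $v$ for every $x$. The third becomes $u\in\partial g(Kx)$.
So, by \eqref{eq:grad}, $x$ is the first component of a fixed point if and only if
\[
-\nabla f(x)\in\partial\iota_{C_0}(x)+K^*\partial g(Kx).
\]
This set is the left side of \eqref{eq:sum}.
On the other hand, (F3) says that $x\in\setS$ if and only if $-\nabla f(x)\in\partial G(x)$.
Therefore every fixed point has its first component in $\setS$, and Assumption~\ref{as:main} yields a fixed point.

\medskip
\noindent\textbf{Step 3 (Decrease of the error).}
Define the self-adjoint operators
\[
\opP:=\begin{bmatrix}\sigma\Id&-\opL^*B^*B&-K^*\\-B^*B\opL&\tau\Id&\zero\\-K&\zero&\Id\end{bmatrix},\qquad
R:=\diag(Q,B^*B,\zero)\succeq\zero,\qquad W:=\opP-\tfrac12R.
\]
Let $\bar h$ be a fixed point and $h_+=\TEA(h)$. Write $e=(a,b,c):=h-\bar h$ and $e_+=(a_+,b_+,c_+):=h_+-\bar h$.
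Compare each line of \eqref{eq:incl} with the same line for the pair $(\bar h,\bar h)$. By (F2),
\begin{align*}
0&\le\ip{\sigma(a-a_+)-Qa-\opL^*B^*Bb-K^*c}{a_+},\\
0&\le\ip{\tau(b-b_+)-B^*Bb+B^*B\opL(2a_+-a)}{b_+},\\
0&\le\ip{c-c_++K(2a_+-a)}{c_+}.
\end{align*}
The terms containing $K$ add up to $-\ip{c-c_+}{Ka_+}-\ip{K(a-a_+)}{c_+}$, and the same holds with $(B^*B\opL,b)$ in place of $(K,c)$.
Twice the sum of the three inequalities is therefore
\begin{align*}
0&\le2\ip{\opP(e-e_+)}{e_+}-2\ip{Re}{e_+}\\
&=\big(\norm{e}_\opP^2-\norm{e_+}_\opP^2-\norm{e-e_+}_\opP^2\big)+\tfrac12\big(\norm{e-e_+}_R^2-\norm{e+e_+}_R^2\big).
\end{align*}
Since $\norm{e+e_+}_R^2\ge0$, we obtain
\begin{equation}
\label{eq:fejer}
\norm{h_+-\bar h}_\opP^2+\norm{h-h_+}_W^2\le\norm{h-\bar h}_\opP^2.
\end{equation}

\medskip
\noindent\textbf{Step 4 ($\opP\succeq W\succ\zero$).}
Now let $e=(a,b,c)$ be arbitrary. By definition,
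\[
\ip{We}{e}=\sigma\norm{a}^2+\tau\norm{b}^2+\norm{c}^2-2\ip{Ka}{c}-2\ip{B\opL a}{Bb}-\tfrac12\ip{Qa}{a}-\tfrac12\norm{Bb}^2.
\]
As $\kappa\ge1$ and $Q\succeq\zero$, we have $\ip{Qa}{a}\le\kappa\norm{Aa}^2-\kappa\norm{B\opL a}^2$. Completing two squares gives
\begin{align*}
\ip{We}{e}\ge{}&\Big[\sigma\norm{a}^2-\tfrac\kappa2\norm{Aa}^2-\norm{Ka}^2\Big]+\norm{c-Ka}^2\\
&+\tfrac\kappa2\norm{B\opL a-\tfrac2\kappa Bb}^2+\Big[\tau\norm{b}^2-\big(\tfrac12+\tfrac2\kappa\big)\norm{Bb}^2\Big].
\end{align*}
All four terms are nonnegative by \eqref{eq:steps}.
If they all vanish, they give in turn $a=0$, $c=0$, $Bb=0$ and $b=0$.
Hence $W\succ\zero$, and $\opP=W+\frac12R\succeq W$.

\medskip
\noindent\textbf{Step 5 (Convergence).}
By Step~2, a fixed point $\bar h$ exists under either hypothesis of (ii).
By \eqref{eq:fejer} and Step~4, $(h_k)$ is bounded and $\sum_k\norm{h_k-\TEA(h_k)}_W^2<\infty$.
Let $h^\diamond$ be a cluster point of $(h_k)$. Since $\TEA$ is continuous by (F2), $h^\diamond$ is a fixed point.
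We may thus take $\bar h=h^\diamond$ in \eqref{eq:fejer}.
The sequence $\norm{h_k-h^\diamond}_\opP$ is then nonincreasing and has a subsequence tending to $0$, so $h_k\to h^\diamond$.
By Step~2, the first component of $h^\diamond$ lies in $\setS$. \qed

\begin{remark}[Larger step sizes]
The conditions \eqref{eq:steps} entered only in Step~4.
That step remains valid for $\kappa=1$, and with $\frac12+\frac2\kappa$ in place of $\frac\kappa2+\frac2\kappa$ in the bound on $\tau$.
More generally, Theorem~\ref{thm:main} holds for all $\sigma,\tau>0$ for which $W\succ\zero$.
\end{remark}

The next example is not part of the proof. It justifies Remark~\ref{rem:assumption}(b).

\begin{example}[The qualification must involve $C_0$]
\label{ex:cq}
Write $x=(\alpha,\beta,\gamma)\in\setR^3$. Take $Ax=\beta$, $y=\mu=\mu_1=1$, and one regularizer $|\cdot|$ with $\opL_1$ and $B^{\langle1\rangle}$ zero, so that $J(x)=\frac12(\beta-1)^2$.
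Let $C_0$ be the rotated second order cone $\{\alpha,\gamma\ge0,\ \beta^2\le2\alpha\gamma\}$, and let $\opC_1x=\alpha$ and $C_1=\{0\}$.
Then \eqref{eq:oc} holds, $0\in\ri(C_1-\ran\opC_1)$, and $\setS=\{(0,0,\gamma)\mid\gamma\ge0\}$ is nonempty.
Algorithm~\ref{alg:EA} gives
\[
x_{k+1}=P_{C_0}\big[x_k-\sigma^{-1}(z_k,\beta_k-1,0)\big],\qquad z_{k+1}=z_k+2\alpha_{k+1}-\alpha_k.
\]
For $k\ge1$, the point $x_{k+1}+(1/k,1,k)$ belongs to $C_0$. The projection inequality at this point reads
\[
\sigma k(\gamma_{k+1}-\gamma_k)\ge1-\beta_k-\sigma(\beta_{k+1}-\beta_k)-\frac{z_k+\sigma(\alpha_{k+1}-\alpha_k)}{k}.
\]
Suppose that $(x_k)$ converges to a point of $\setS$.
Then $\alpha_k,\beta_k\to0$, so $z_{k+1}-z_k\to0$ and $z_k/k\to0$.
The right side tends to $1$, and hence $\gamma_{k+1}-\gamma_k\ge1/(2\sigma k)$ for large $k$.
This forces $\gamma_k\to\infty$, a contradiction.
\end{example}

\section{Application to nonconvex enhancement of fused lasso models}
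\label{sec:application}
The bivariate fused lasso model \cite[Problem 4.2]{YY} has the unknown $(b,d)\in\setR^N\times\setR^{L(N-L)}$, where $b$ is a baseline and $d$ consists of $N-L$ blocks of length $L$.
It is the instance of Problem~\ref{prob:main} with the following data (a regularizer of weight zero is omitted).
\begin{enumerate}[(a)]
\item For $i=1,2$, $\Psi^\ii(r_1,r_2)=\iota_{\{0\}}(r_1)+\norm{r_2}_1$ and $\opL_i(b,d)=(Db,M_id)$. Here $D$ takes differences of consecutive entries, and $M_1,M_2$ are fixed matrices.
\item $C_0=\{\alpha\mathbf{1}_N\mid\alpha\in\mathcal{I}\}\times\setR^{L(N-L)}$, where $\mathcal{I}\subset\setR$ is a nonempty closed interval and $\mathbf{1}_N=(1,\dots,1)$.
\item The asymptotic constraint is $Hd\in C_{\mathrm{II}}$, where $H$ sums each block of $d$ and $C_{\mathrm{II}}\subset\setR^{N-L}$ is a nonempty closed convex set.
\end{enumerate}
These $\Psi^\ii$ take the value $+\infty$. A footnote to \cite[Problem 2.1]{YY} states that they are nevertheless admissible, and Theorem~\ref{thm:main} confirms this.

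\begin{proposition}
If this model satisfies \eqref{eq:oc} and has a minimizer, then the pairs $(b_k,d_k)$ produced by Algorithm~\ref{alg:EA} stay in $C_0$ and converge to a global minimizer.
\end{proposition}

\noindent\textbf{(Proof)}
Since $H$ is onto, there is $\hat d$ with $H\hat d\in\ri C_{\mathrm{II}}$.
For $\alpha\in\mathcal{I}$, the point $\hat x=(\alpha\mathbf{1}_N,\hat d)$ lies in $C_0$, and $\opL_i\hat x=(0,M_i\hat d)\in\dom\Psi^\ii$.
The set $C_0$ and the coercive functions $\Psi^\ii$ are polyhedral.
Hence Remark~\ref{rem:assumption}(a) gives Assumption~\ref{as:main}, and Theorem~\ref{thm:main} applies. \qed

\section{Conclusion}
We proved the convergence theorem of Yata and Yamada from three computations with squares and three elementary facts on subgradients.
The proof covers all step sizes of the original algorithm, and it needs neither symmetry nor finiteness of the functions $\Psi^\ii$.
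It therefore applies directly to their bivariate fused lasso model.

\end{document}
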